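\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\bt}{\mathbf t}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\LARGE A Short Proof of Han's Exponential Inequality\\ for U-Statistics under Mixing Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han's exponential inequality for U-statistics of a mixing time series rests on the Bernstein inequality of Merlev\`ede, Peligrad, and Rio. This paper gives a short proof that starts from the definitions of the mixing coefficients and quotes no concentration inequality. The proof takes two averages. A centered U-statistic is an average of conditionally centered sums, and each such sum is, up to a factor of at most two, an average of sums over the translates of one set with gaps at all dyadic scales. The assumptions are unchanged, and the factor $(\log T)(\log\log 4T)$ in the original bound improves to $\log T$.
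\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_T$ be random variables with common law $\mu$ on a measurable space $\cX$, and let $h:\cX^r\to\R$ be a bounded measurable kernel. We are interested in the distance between the U-statistic and its target,
\[
U_r:=\binom Tr^{-1}\sum_{1\le t_1<\cdots<t_r\le T}h(X_{t_1},\ldots,X_{t_r})
\qquad\text{and}\qquad
\theta(h):=\int h\,d\mu^{\otimes r}.
\]
For independent data, \citet{hoeffding} showed that $U_r-\theta(h)$ is subgaussian at scale $T^{-1/2}$. For time series, several exponential bounds are available when the kernel or the process has extra structure.
\begin{itemize}
\item \citet{borisov} treated canonical kernels with a suitable orthogonal expansion under $\phi$-mixing. \citet{shen} treated V-statistics under $\alpha$-mixing, with conditions on the Fourier transform of the kernel.
\item \citet{duchemin} treated U-statistics of order two of uniformly ergodic Markov chains.
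\end{itemize}

The two results closest to this paper need no such structure. The first concerns sums. It comes from work that remains the standard source of such bounds; see \citet{dedecker} for a recent use. The second, which is the result we reprove, extends it to all orders. Neither is used in our proofs.

\begin{proposition}[\citealp{mpr}, Theorem 1]\label{prop:mpr}
Let $Y_1,Y_2,\ldots$ be centered, with $|Y_t|\le M$ and $\alpha(n)\le e^{-\gamma n}$. There is $C=C(\gamma)>0$ such that, for $T\ge4$ and $x\ge0$,
\[
\P\Big(\Big|\sum_{t=1}^TY_t\Big|\ge x\Big)\le2\exp\Big(-\frac{Cx^2}{TM^2+Mx(\log T)(\log\log T)}\Big).
\]
\end{proposition}

\begin{proposition}[\citealp{han}, Theorem 2.1]\label{prop:han}
Under Assumptions {\bf (A1)}--{\bf (A3)} of Section \ref{sec:main}, there are constants $C,C'>0$, determined by $r$ and the mixing bound in {\bf (A2)}, such that, for all sufficiently large $T$ and all $x\ge0$,
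\[
\P\Big(|U_r-\theta(h)|\ge\frac{CM}{\sqrt T}+x\Big)\le2\exp\Big(-\frac{C'Tx^2}{M^2+Mx(\log T)(\log\log4T)}\Big).
\]
\end{proposition}

The case $r=1$ of Proposition \ref{prop:han} is essentially the stationary case of Proposition \ref{prop:mpr}, and most of the work in the existing proof is spent there. A simpler proof must therefore deal with sums as well. Our main observation is that it is enough to bound the sum over each translate of a single periodic set of density at least $1/2$. The translates cover all indices equally often, so the indices outside the set never have to be estimated. A second average passes from sums to U-statistics, and the count behind it also bounds the bias.

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$, and $\log$ is the natural logarithm. All intervals of indices are intervals of integers. A \emph{dyadic interval of level $j$} is a set $[i2^j,(i+1)2^j)$ with $i\in\Z$. Conditioning on an empty list of variables means no conditioning.

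\section{Main results}\label{sec:main}

For sigma fields $\cA$ and $\cB$, set
\begin{align*}
\alpha(\cA,\cB)&=\sup_{A\in\cA,\,B\in\cB}|\P(A\cap B)-\P(A)\P(B)|,\\
\beta(\cA,\cB)&=\sup\frac12\sum_{i,j}|\P(A_i\cap B_j)-\P(A_i)\P(B_j)|,
\end{align*}
where $\{A_i\}\subset\cA$ and $\{B_j\}\subset\cB$ range over finite partitions of the sample space. The coefficient $\alpha(n)$ of a sequence $\{X_t\}$ is $\sup_j\alpha(\sigma(X_t:t\le j),\sigma(X_t:t\ge j+n))$, and $\beta(n)$ is defined in the same way.

\subsection{Main theorem}

The assumptions are those of \citet{han}, with names given to the implied constants.
\begin{itemize}
\item {\bf Assumption (A1).} The sequence $\{X_t\}_{t\in\Z}$ is strictly stationary, and $\beta(n)\le K_1n^{-\delta}$ for some $\delta\ge1$ and all $n\ge1$.
\item {\bf Assumption (A2).} The sequence $\{X_t\}_{t\in\Z}$ satisfies
\begin{equation}\label{eq:mix}
\alpha(n)\le Ke^{-\gamma n}\qquad\text{for all }n\ge1.
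\end{equation}
Whenever $1\le q\le r-1$ and $1\le t_1<\cdots<t_q\le T$, the conditional law of $\{X_t\}_{t>t_q}$ given $X_{t_1},\ldots,X_{t_q}$ also satisfies \eqref{eq:mix}, almost surely.
\item {\bf Assumption (A3).} The kernel is symmetric, and $|h|\le M$ for a constant $M>0$.
\end{itemize}
Without loss of generality $0<\gamma\le1\le K$. Throughout, we put
\[
\kappa:=K/\gamma,\qquad C_0:=700\kappa,\qquad C_1:=(16C_0r^4)^{-1}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions {\bf (A1)}--{\bf (A3)}, for every $T\ge\max(r,2)$ and every $x\ge0$,
\[
\P\Big(|U_r-\theta(h)|\ge\frac{2K_1r^2M(1+\log T)}{T}+x\Big)\le2\exp\Big(-\frac{C_1Tx^2}{M^2+Mx\log T}\Big).
\]
\end{theorem}

For large $T$ we have $2K_1r^2(1+\log T)\le\sqrt T$ and $\log\log4T\ge1$. Hence Theorem \ref{thm:main} implies Proposition \ref{prop:han}, with $C=1$ and $C'=C_1$.

\begin{remark}
\citet{han} imposes the mixing bounds, uniformly, for large $n$. Since mixing coefficients are at most $1$, enlarging $K$ and $K_1$ extends them to all $n$. That paper regards $K$ as absolute and so records only the dependence on $\gamma$ and $r$. Under the same convention, $C_1$ depends only on $\gamma$ and $r$.
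\end{remark}

\subsection{Discussion of the earlier proof}

The existing proof has three parts. We indicate what is borrowed from each and what is no longer needed.

(i) To prove Proposition \ref{prop:mpr}, \citet{mpr} pass to continuous time, treat short intervals by alternating blocks, and bound the sum over a Cantor-like set by a dyadic recursion. They then re-index the complement of that set and repeat the construction about $\log\log T$ times. A second recursion handles the final remainder, and an aggregation lemma combines the pieces. We keep their idea of a Cantor-like set with a dyadic recursion, and use it once. A minimum gap length makes the alternating blocks unnecessary. Averaging over translates replaces the iteration, the second recursion, and the aggregation, and this is why $\log\log T$ disappears.

(ii) The telescoping of the kernel into conditional expectations is taken from \citet{han}. There the pieces are reassembled by three rounds of the aggregation lemma, with parameters that vary from piece to piece. Here they form one unweighted average, and convexity suffices.

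(iii) For the bias, \citet{han} refers to \citet{yoshihara}. We use Yoshihara's idea of replacing variables by independent copies, and give the whole argument.

Writing a statistic as an average of simpler sums and applying Jensen's inequality is the method of \citet[Section 5]{hoeffding}, developed for fractional covers by \citet{janson}. Averaging over translates of a dyadic grid is familiar in harmonic analysis \citep{garnett}. To our knowledge, its combination with a Cantor-like set for mixing sequences is new.

\section{Proofs}

Let $\theta^*(h):=\E U_r$. Theorem \ref{thm:variance} below controls the variance term $U_r-\theta^*(h)$, and Theorem \ref{thm:bias} controls the bias term $\theta^*(h)-\theta(h)$. Theorem \ref{thm:main} follows by the triangle inequality.

Both proofs use the same count. Let $\Delta$ be the set of tuples $\bt=(t_1,\ldots,t_r)$ with $1\le t_1<\cdots<t_r\le T$, and put $t_0=0$. For each $k\in[r]$, partition $\Delta$ into \emph{lines of direction $k$}: two tuples lie on the same line if they agree outside coordinate $k$. Along a line, $t_k-t_{k-1}$ takes the values $1,2,\ldots,\ell$ once each, for some $\ell\le T$. The tuples with $t_k-t_{k-1}=1$ correspond bijectively to the $(r-1)$-subsets of $[T-1]$, by deleting $t_k$ and lowering the later coordinates by one. Therefore
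\begin{equation}\label{eq:count}
\text{the number of lines of direction $k$ is }\binom{T-1}{r-1}=\frac rT\binom Tr.
\end{equation}

\subsection{Bounding the variance term}

\begin{theorem}[Variance term]\label{thm:variance}
Under Assumptions {\bf (A2)} and {\bf (A3)}, for every $T\ge\max(r,2)$ and every $x\ge0$,
\[
\P(|U_r-\theta^*(h)|\ge x)\le2\exp\Big(-\frac{C_1Tx^2}{M^2+Mx\log T}\Big).
\]
\end{theorem}

Stationarity is not needed here. We begin with sums. The plan is to delete an initial piece of each dyadic interval, so that the two halves of a dyadic interval become nearly independent, and then to average over the position of the dyadic grid.

\begin{lemma}\label{lem:sum}
Let $T\ge2$, and let $\{Y_t\}_{t\in\Z}$ be centered random variables satisfying \eqref{eq:mix}, with $|Y_t|\le1$ for all $t$ and $Y_t=0$ for $t\notin[T]$. Then $S:=\sum_tY_t$ satisfies
\[
\E e^{\eta S}\le\exp(C_0\eta^2T)\qquad\text{whenever }|\eta|\le(C_0\log T)^{-1}.
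\]
\end{lemma}

\begin{proof}
Put $\lambda=2\eta$, and let $J$ be the integer with $2T\le2^J<4T$. Since $J\le5\log T$, we have $|\lambda|\le\gamma/(8J)\le1$. Let $m$ be the largest integer in $\{0,\ldots,J\}$ with $|\lambda|2^m\le1$.

\medskip
{\bf Step I (the set).} For each $j$ with $m\le j<J$, delete from $\Z$ the first $\lfloor g_j\rfloor$ points of every dyadic interval of level $j$, where
\[
g_j:=\frac{2^m}{8}+\frac{2^j}{4J}.
\]
The set $G$ of points that are never deleted is periodic with period $2^{J-1}$. Its density $p$ satisfies
\[
p\ge1-\sum_{j=m}^{J-1}\frac{g_j}{2^j}\ge1-\frac14-\frac14=\frac12.
\]

{\bf Step II (one translate).} Fix $u\in[0,2^{J-1})$. For an interval $I$, let $Z(I):=\sum_{s\in I\cap G}Y_{s-u}$. Let $a_j$ be the maximum of $\log\E e^{\lambda Z(I)}$ over the dyadic intervals $I$ of level $j$.

If $I$ has level $m$, then $|\lambda Z(I)|\le1$. We have $e^z\le1+z+z^2$ for $|z|\le1$, and $|\Cov(Y_t,Y_{t+n})|\le4Ke^{-\gamma n}$ by Lemma \ref{lem:aux}(i). Thus
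\begin{equation}\label{eq:base}
a_m\le\lambda^2\max_I\Var Z(I)\le\lambda^22^m\Big(1+8K\sum_{n\ge1}e^{-\gamma n}\Big)\le9\kappa\lambda^22^m.
\end{equation}

Now let $I$ have level $j+1$, where $m\le j<J$, and let $I'$ and $I''$ be its left and right halves. The first $\lfloor g_j\rfloor$ points of $I''$ were deleted, so $I'\cap G$ and $I''\cap G$ are more than $g_j$ apart. Both $e^{\lambda Z(I')}$ and $e^{\lambda Z(I'')}$ lie between $0$ and $\exp(|\lambda|2^j)$. Lemma \ref{lem:aux}(i) gives
\[
\Cov\big(e^{\lambda Z(I')},e^{\lambda Z(I'')}\big)
\le K\exp\big(|\lambda|2^{j+1}-\gamma g_j\big)
\le Ke^{-\gamma2^m/8}
\le\frac{8\kappa}{2^m}
\le32\kappa\lambda^22^m=:\varepsilon.
\]
The last three inequalities use, in order, $|\lambda|\le\gamma/(8J)$, the bound $e^{-z}\le1/z$ for $z>0$, and $|\lambda|2^{m+1}>1$, which holds because $m<J$. Both exponentials have mean at least $1$, since the sums are centered. Hence
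\[
\E e^{\lambda Z(I)}\le(1+\varepsilon)\,\E e^{\lambda Z(I')}\,\E e^{\lambda Z(I'')},
\]
and so $a_{j+1}+\varepsilon\le2(a_j+\varepsilon)$. Together with \eqref{eq:base}, this yields
\begin{equation}\label{eq:top}
a_J\le2^{J-m}(a_m+\varepsilon)\le41\kappa\lambda^22^J\le656\kappa\eta^2T\le C_0\eta^2T.
\end{equation}
If $m=J$, the same bound follows from \eqref{eq:base} alone. Since $[T]+u\subset[0,2^J)$, the variable $Z([0,2^J))$ equals $Z_u:=\sum_{t:\,t+u\in G}Y_t$. Thus \eqref{eq:top} gives $\E e^{\lambda Z_u}\le\exp(C_0\eta^2T)$.

\medskip
{\bf Step III (averaging).} As $u$ runs over the period $[0,2^{J-1})$, each $t$ satisfies $t+u\in G$ for exactly a fraction $p$ of the values of $u$. The average of the $Z_u$ is therefore $pS$, and convexity gives $\E e^{\lambda pS}\le\exp(C_0\eta^2T)$. Finally $2p\ge1$, so Jensen's inequality gives
\[
\E e^{\eta S}\le\big(\E e^{2p\eta S}\big)^{1/(2p)}\le\exp(C_0\eta^2T).\qedhere
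\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:variance}]
For $\bt\in\Delta$ and $k\in[r]$, write $H_{\bt}:=h(X_{t_1},\ldots,X_{t_r})$ and
\[
D_k(\bt):=\E(H_{\bt}\mid X_{t_1},\ldots,X_{t_k})-\E(H_{\bt}\mid X_{t_1},\ldots,X_{t_{k-1}}),
\]
so that $H_{\bt}-\E H_{\bt}=\sum_{k=1}^rD_k(\bt)$. For a line $L$ of direction $k$, put $S_{k,L}:=(2M)^{-1}\sum_{\bt\in L}D_k(\bt)$. Let $\bar S$ be the average of $S_{k,L}$ over all pairs $(k,L)$. By \eqref{eq:count} there are $(r^2/T)\binom Tr$ such pairs, so
\begin{equation}\label{eq:average}
U_r-\theta^*(h)=\frac{2Mr^2}{T}\,\bar S.
\end{equation}

Fix $(k,L)$. The vector $W:=(X_{t_1},\ldots,X_{t_{k-1}})$ is the same for all $\bt\in L$. Indexing the points of $L$ by $s=t_k$, we can write $S_{k,L}=\sum_sf_s(W,X_s)$, where $t_{k-1}<s\le T$, $|f_s|\le1$, and $\E(f_s(W,X_s)\mid W)=0$. By {\bf (A2)}, for almost every $w$, Lemma \ref{lem:sum} applies under the conditional law given $W=w$ to the variables $Y_s=f_s(w,X_s)$, with $Y_s=0$ at all other indices. Integrating over $w$ and then using convexity, we obtain
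\[
\E e^{\eta\bar S}\le\max_{k,L}\E e^{\eta S_{k,L}}\le\exp(C_0\eta^2T)\qquad\text{for }|\eta|\le(C_0\log T)^{-1}.
\]

Given $y\ge0$, take $\eta=y/\{C_0(2T+y\log T)\}$. This value is admissible and satisfies $C_0\eta T\le y/2$. Markov's inequality, applied to $e^{\eta\bar S}$ and $e^{-\eta\bar S}$, gives
\[
\P(|\bar S|\ge y)\le2e^{-\eta y/2}=2\exp\Big(-\frac{y^2}{2C_0(2T+y\log T)}\Big).
\]
With $y=Tx/(2Mr^2)$ and \eqref{eq:average}, this reads
\[
\P(|U_r-\theta^*(h)|\ge x)\le2\exp\Big(-\frac{Tx^2}{C_0(16r^4M^2+4r^2Mx\log T)}\Big),
\]
which implies the claim.
\end{proof}

\subsection{Bounding the bias term}

\begin{theorem}[Bias term]\label{thm:bias}
Under Assumptions {\bf (A1)} and {\bf (A3)}, for every $T\ge r$,
\[
|\theta^*(h)-\theta(h)|\le\frac{2Mr(r-1)}{T}\sum_{n=1}^T\beta(n)\le\frac{2K_1r^2M(1+\log T)}{T}.
\]
\end{theorem}

\begin{proof}
Let $h_k(x_1,\ldots,x_k)$ be the integral of $h$ against $\mu^{\otimes(r-k)}$ in its last $r-k$ arguments. Then $|h_k|\le M$, $h_r=h$, and $\E h_1(X_{t_1})=\theta(h)$. For $\bt\in\Delta$ and $2\le k\le r$, Lemma \ref{lem:aux}(ii) with $\xi=(X_{t_1},\ldots,X_{t_{k-1}})$ and $\zeta=X_{t_k}$ gives
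\[
|\E h_k(X_{t_1},\ldots,X_{t_k})-\E h_{k-1}(X_{t_1},\ldots,X_{t_{k-1}})|\le2M\beta(t_k-t_{k-1}).
\]
Hence $|\E H_{\bt}-\theta(h)|\le2M\sum_{k=2}^r\beta(t_k-t_{k-1})$. The sum of $\beta(t_k-t_{k-1})$ along a line of direction $k$ is at most $\sum_{n=1}^T\beta(n)$. Averaging over $\bt\in\Delta$ and using \eqref{eq:count} proves the first inequality. The second follows from $\beta(n)\le K_1/n$.
\end{proof}

\appendix

\section{An auxiliary lemma}

The two facts below are classical; see \citet{ibragimov} for the first and \citet{yoshihara} for the second. We include their short proofs.

\begin{lemma}\label{lem:aux}
Let $\xi$ and $\zeta$ be random elements, measurable with respect to $\cA$ and $\cB$ respectively.
\begin{itemize}
\item[(i)] If $\xi$ and $\zeta$ take values in real intervals of lengths $a$ and $b$, then $|\Cov(\xi,\zeta)|\le ab\,\alpha(\cA,\cB)$.
\item[(ii)] Let $P$ be the law of $(\xi,\zeta)$ and $Q$ the product of its marginals. If $f$ is measurable and $|f|\le M$, then $|\int f\,dP-\int f\,dQ|\le2M\beta(\cA,\cB)$.
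\end{itemize}
\end{lemma}

\begin{proof}
(i) By Fubini's theorem, $\Cov(\xi,\zeta)$ is the integral of $\P(\xi>x,\zeta>y)-\P(\xi>x)\P(\zeta>y)$ over the product of the two intervals. The integrand is at most $\alpha(\cA,\cB)$ in absolute value.

(ii) A finite union $R$ of measurable rectangles is a union of cells of a finite product partition, so $|P(R)-Q(R)|\le\beta(\cA,\cB)$. By the monotone class theorem, this holds for every measurable $R$. Take $R=\{f>s\}$ and integrate over $-M\le s\le M$.
\end{proof}

\end{document}
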